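\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\NA}{\operatorname{NA}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\conv}{\operatorname{conv}}
\title{On antiproximinal norms and minimax theorems\\ in Banach spaces without $c_0$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a separable Banach space with the Schur property which carries two equivalent norms with no common nonzero norm-attaining functional. Even the linear spans of the two sets of norm-attaining functionals meet only at the origin. A second example has a separable dual and contains no copy of $c_0$. Thus bounded convex antiproximinal bodies are not confined to spaces containing $c_0$. In both spaces the minimax equality can hold although no finite family of exact subgradients has the intersection property. In contrast, we show that subgradients taken over compact sets characterize the minimax equality precisely in the Banach spaces without $c_0$.
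\end{abstract}

\section{Introduction}

Let $X$ be a real Banach space, let $Y$ be a real vector space and let $a:X\times Y\to\R$. We study the spaces $X$ in which the minimax equality
\begin{equation}\label{mm}
\sup_{y\in Y}\inf_{x\in X}a(x,y)=\inf_{x\in X}\sup_{y\in Y}a(x,y)
\end{equation}
can be recognized from exact subgradients of the functions $a(\cdot,y)$, and the problem on norm-attaining functionals which lies behind this question.

We first fix the terminology. By $\Phi_{conv}$ we denote the class of continuous affine functions on $X$, and by $\Phi_{lsc}$ the class of functions $\varphi-c\|\cdot\|^2$ with $\varphi\in\Phi_{conv}$ and $c\ge0$. For $f:X\to\R$, $x\in X$ and $K\subset X$ put
$$
\partial_\Phi f(x):=\{\varphi\in\Phi:\ \varphi\le f,\ \varphi(x)=f(x)\},\qquad
\partial_\Phi f(K):=\bigcup_{x\in K}\partial_\Phi f(x).
$$
The elements of $\partial_\Phi f(x)$ are the {\em $\Phi$-subgradients} of $f$ at $x$, with the additive constant normalized as in \cite[Proposition 2.1]{BS}. We write $[\varphi<\alpha]:=\{x:\varphi(x)<\alpha\}$.

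\begin{definition}
A family $\mathcal F$ of real functions on $X$ has the {\em intersection property} at the level $\alpha\in\R$ if $\bigcap_{\varphi\in\mathcal F}[\varphi<\alpha]=\emptyset$.
\end{definition}

For two functions this is the property used in \cite{BS}. A function $f$ is {\em coercive} if $f(x)\to\infty$ as $\|x\|\to\infty$. We call $a$ {\em admissible} if every $a(\cdot,y)$ is continuous and convex, every $a(x,\cdot)$ is concave, and $a(\cdot,\tilde y)$ is coercive for some $\tilde y\in Y$. Bednarczuk and Syga obtained the following criterion.

\begin{theorem}[{\cite[Theorem 6.4]{BS}}]\label{source}
Let $X$ be reflexive, let $a$ be admissible and suppose that the supremum on the left of \eqref{mm} is attained. Then \eqref{mm} holds if and only if for every $\alpha<\inf_x\sup_y a(x,y)$ there are $y_i\in Y$ and $\varphi_i\in\partial_{\Phi_{conv}}a(\cdot,y_i)(X)$, $i=1,2$, such that $\{\varphi_1,\varphi_2\}$ has the intersection property at the level $\alpha$.
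\end{theorem}

With $\varepsilon$-subgradients in place of subgradients no assumption on $X$ is needed \cite[Theorem 6.5]{BS}. Later applications of the intersection property are in \cite{Syga,BS2,BS3}. For exact subgradients the geometry of $X$ matters. Two nonconstant affine functions can have the intersection property only if their slopes point in opposite directions. If they are subgradients of translates of two norms, this produces a nonzero functional which attains both norms.

Let $\NA(\|\cdot\|)$ be the set of functionals attaining their supremum on the closed unit ball of $\|\cdot\|$. Two equivalent norms form an {\em antiproximinal pair} if $\NA(\|\cdot\|)\cap\NA(\|\cdot\|')=\{0\}$. Edelstein and Thompson \cite{ET} found such a pair on $c_0$. Bounded closed convex bodies in which no exterior point has a nearest point were then found in many spaces of continuous functions; see \cite{Bal} and the survey \cite{Cob}. Borwein, Jim\'enez-Sevilla and Moreno investigated which spaces carry an antiproximinal pair.

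\begin{theorem}[\cite{BJM}]\label{bjm}
Every separable Banach space containing a copy of $c_0$ has an antiproximinal pair of norms. No nonzero Banach space with the convex point of continuity property has one.
\end{theorem}

As far as we know, every bounded convex antiproximinal set constructed so far lies in a space containing $c_0$. This raises the question whether $c_0$ is the only obstruction, both to common norm-attaining functionals and to Theorem \ref{source}.

Our principal result (Theorem \ref{main1}) shows that it is not. There is a separable space with the Schur property (weakly null sequences are norm null) with two equivalent norms such that
$$
\spn\NA(\|\cdot\|)\cap\spn\NA(\|\cdot\|')=\{0\}.
$$
The same happens in a space which has a separable dual and no copy of $c_0$. In both spaces Theorem \ref{source} fails, even if any finite number of $\Phi_{lsc}$-subgradients is allowed (Theorem \ref{main2}). We also identify what the absence of $c_0$ does give: it is equivalent to the validity of the criterion with subgradients taken over a compact set (Theorem \ref{main3}). Schur spaces without the Radon--Nikod\'ym property, and even with the Daugavet property, are known \cite{BR,KW}. Our construction does not use them.

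The paper is arranged as follows. Section 2 isolates a property of norms from which the negative results follow. Section 3 deals with subgradients over compact sets. In Section 4 we construct the convex set on which the examples are based, and in Section 5 we build Banach spaces around it. Their norm-attaining functionals are studied in Section 6. The main results are collected in Section 7. Standard facts on bases and on the James space can be found in \cite{AK}.

\section{Subgradients and norm-attaining functionals}

\begin{definition}
An equivalent norm $\|\cdot\|$ on $X$ has {\em property (Z)} if there are $q_n\in X^*$ and $v_n\in X^{**}$, $n\in\N$, such that $v_n(q_j)=\delta_{nj}$ and every $\ell\in\spn\NA(\|\cdot\|)$ satisfies $v_n(\ell)=0$ for infinitely many $n$.
\end{definition}

After rescaling we may assume that $\|q_n\|=1$. The usual norm of $c_0$ has property (Z), because its norm-attaining functionals are finitely supported.

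\begin{proposition}\label{finite}
If $\|\cdot\|$ has property (Z), then there is a continuous, convex and coercive $f:X\to\R$ such that no finite subset of $\partial_{\Phi_{lsc}}f(X)$ has the intersection property at any level.
\end{proposition}

\begin{proof}
Let $\psi:=\sum_n2^{-n}q_n$ and $f(x):=\|x\|^2-\psi(x)$. Since $v_n(\psi)\neq0$ for all $n$, we have $\psi\notin\spn\NA(\|\cdot\|)$. Let $\mathcal F\subset\partial_{\Phi_{lsc}}f(X)$ be finite. The affine members of $\mathcal F$ have slopes $\ell_i-\psi$, where $\ell_i$ belongs to the convex subdifferential of $\|\cdot\|^2$ at some point, so that $\ell_i\in\NA(\|\cdot\|)$. As $\psi$ is not a linear combination of the $\ell_i$, there is $z\in X$ with $\psi(z)=1$ and $\ell_i(z)=0$ for all $i$. Then $\varphi(tz)\to-\infty$ as $t\to\infty$ for each affine $\varphi\in\mathcal F$. The same holds for the other members of $\mathcal F$, which have a negative quadratic term. Hence, for any $\alpha$, the point $tz$ lies in $\bigcap_{\varphi\in\mathcal F}[\varphi<\alpha]$ when $t$ is large.
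\end{proof}

In the next proof the second ball is an isomorphic image of the first, as in \cite{ET,BJM}. The use of power series goes back to Klee \cite{Klee}; see also \cite{KLMW}.

\begin{proposition}\label{second}
Let $X$ be separable, let $\|\cdot\|$ have property (Z) and let $0<\varepsilon<1$. There is a compact operator $S:X\to X$ with $\|S\|\le\varepsilon$ such that the norm $\|x\|':=\|(I+S)^{-1}x\|$ satisfies
$$
\spn\NA(\|\cdot\|)\cap\spn\NA(\|\cdot\|')=\{0\}.
$$
\end{proposition}

\begin{proof}
Let $(y_j)_{j\ge1}$ be dense in the unit ball. Put
$$
z_n:=\sum_{j\ge1}2^{-nj}y_j,\qquad Sx:=\varepsilon\sum_{n\ge1}2^{-n}q_n(x)z_n .
$$
Since $\|z_n\|\le1$, the operator $S$ is compact and $\|S\|\le\varepsilon$. We have $\ell\in\NA(\|\cdot\|')$ if and only if $\ell+S^*\ell\in\NA(\|\cdot\|)$. Therefore, if $\ell$ belongs to both spans, then $S^*\ell\in\spn\NA(\|\cdot\|)$. Now $v_n(S^*\ell)=\varepsilon2^{-n}\ell(z_n)$, so $\ell(z_n)=0$ for infinitely many $n$. The function $t\mapsto\sum_j\ell(y_j)t^j$ is analytic on $(-1,1)$ and its zeros accumulate at $0$. Hence $\ell(y_j)=0$ for all $j$, and $\ell=0$.
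\end{proof}

\section{The intersection property for subgradients over compact sets}

We use the theorem of Bessaga and Pe\l czy\'nski \cite{BP}: if a Banach space contains no copy of $c_0$ and the finite sums $\sum_{i\le j}\pm u_i$ are uniformly bounded, then $\sum u_i$ converges unconditionally. The following proposition is a convex version of the compact variational principle of Deville and Fabian (see \cite[Section V.2]{DGZ}), and its proof follows their idea.

\begin{proposition}\label{cvp}
Let $Z$ be a Banach space without a copy of $c_0$. Let $H:Z\to[0,\infty]$ be proper, lower semicontinuous, convex and coercive. Then there are a nonempty compact set $L\subset Z$ and $\beta\in\R$ such that
$$
\sup_{\xi\in L}H(\xi)\le\beta\le\sup_{\xi\in L}H(\xi+\zeta)\qquad\text{for all }\zeta\in Z.
$$
\end{proposition}

\begin{proof}
Put $H_0:=H$ and take a real $\beta_0>\inf H_0$. Suppose that a convex function $H_j\ge H$ and a real $\beta_j>\inf H_j$ are given. The set $U_j:=[H_j<\beta_j]$ is nonempty, bounded and convex. Choose $z_j,u_{j+1}\in Z$ with $z_j\pm u_{j+1}\in U_j$ and $\|u_{j+1}\|\ge\frac13\diam U_j$, and define
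$$
H_{j+1}(z):=\max\{H_j(z+u_{j+1}),H_j(z-u_{j+1})\}.
$$
By convexity $H_{j+1}\ge H_j$. Since $H_{j+1}(z_j)<\beta_j$, we can choose $\beta_{j+1}<\beta_j$ with $0<\beta_{j+1}-\inf H_{j+1}<2^{-j}$. The sets $U_j$ decrease, and the sequences $(\inf H_j)$ and $(\beta_j)$ have a common limit $\beta$.

As $z_j\in U_j$, for all signs $\sigma_i$ we have
\begin{equation}\label{cube}
H\Big(z_j+\sum_{i\le j}\sigma_iu_i\Big)<\beta_j .
\end{equation}
So the sums $\sum_{i\le j}\sigma_iu_i$ are bounded by $\diam U_0$, and $\sum u_i$ converges unconditionally. In particular $\diam U_j\to0$, and $z_j$ converges to some $z$. The set $L:=\{z+\sum_{i\ge1}\sigma_iu_i:\sigma_i=\pm1\}$ is compact. By \eqref{cube} and lower semicontinuity, $H\le\beta$ on $L$. Each point $z+\zeta+\sum_{i\le j}\sigma_iu_i$ is the midpoint of two points of $L+\zeta$. Hence $\sup_{L+\zeta}H\ge H_j(z+\zeta)\ge\inf H_j$ for all $j$.
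\end{proof}

\begin{theorem}\label{compact}
Let $X$ contain no copy of $c_0$, let $f:X\to\R$ be continuous, convex and coercive, and let $\alpha<\inf f$. Then there is a compact set $K\subset X$ such that $\partial_{\Phi_{conv}}f(K)$ has the intersection property at the level $\alpha$.
\end{theorem}

\begin{proof}
By convexity and coercivity there is $c>0$ with $f(x)-\alpha\ge c(1+\|x\|)$ for all $x$. On $Z:=X\times\R$ define
$$
H(u,t):=t\big(f(u/t)-\alpha\big)+1/t\quad\text{for }t>0,\qquad H(u,t):=\infty\quad\text{for }t\le0 .
$$
The function $H$ is convex. On the half-space $t>0$ it is continuous and satisfies $H(u,t)\ge c(t+\|u\|)+1/t$. Thus its sublevel sets are closed and bounded in $Z$. Take $L$ and $\beta$ from Proposition \ref{cvp}. The set $K:=\{u/t:(u,t)\in L\}$ is compact.

Fix $z\in X$ and put $\zeta:=(z,1)$. For every $n$ there is, by compactness, $\xi_n\in L$ with $H(\xi_n+\zeta/n)\ge\beta\ge H(\xi_n)$. By convexity, $H(\xi_n+s\zeta)\ge H(\xi_n)$ for $s\ge1/n$. Let $\xi=(tx,t)\in L$, with $x\in K$, be a cluster point of $(\xi_n)$. Then
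$$
H(\xi)\le H(\xi+s\zeta)=(t+s)\Big(f\big(x+\tfrac{s}{t+s}(z-x)\big)-\alpha\Big)+\frac1{t+s}\qquad(s>0).
$$
Taking the right derivative at $s=0$ we get $f(x)+f'(x;z-x)\ge\alpha+t^{-2}$. Since $f$ is continuous and convex, the left-hand side equals $\varphi(z)$ for some $\varphi\in\partial_{\Phi_{conv}}f(x)$. Thus $z\notin[\varphi<\alpha]$.
\end{proof}

\begin{proposition}\label{c0}
If $X$ contains a copy of $c_0$, then there is a continuous, convex and coercive $f:X\to\R$ such that $\partial_{\Phi_{conv}}f(K)$ fails the intersection property for every compact $K\subset X$ and at every level.
\end{proposition}

\begin{proof}
Extend an isomorphism of a subspace $X_0\subset X$ onto $c_0$, coordinate by coordinate, to a bounded operator $T:X\to\ell_\infty$. Let $y_n\in X_0$ be mapped to the $n$-th unit vector. Put
$$
\rho(x):=\max\{1,\ \|Tx\|_\infty,\ 2\|T\|\dist(x,X_0)\},\qquad f(x):=2\rho(x)-\sum_n2^{-n}(Tx)_n .
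$$
The function $\rho$ is convex, Lipschitz and coercive, and $f\ge\rho$. For every $x$ we have $\limsup_n|(Tx)_n|\le\|T\|\dist(x,X_0)\le\rho(x)/2$. Let $K$ be compact. By equicontinuity there is $n$ such that
$$
|(Tx)_n|\le\tfrac12\rho(x)+\tfrac14\le\rho(x)-\tfrac14\qquad(x\in K).
$$
Hence $\rho(x\pm y_n/4)\le\rho(x)$ on $K$. It follows that the slope of every $\varphi\in\partial_{\Phi_{conv}}f(K)$ takes the value $-2^{-n}$ at $y_n$. So $\varphi(ty_n)\le f(0)-2^{-n}t$ for all these $\varphi$ at once, and the assertion follows by taking $t$ large.
\end{proof}

\section{A convex set with common directions}

In this section and the next we fix $m\in\N$ and $p\in\{1,2\}$. We construct a convex set in which many $m$-tuples of points can be moved in a common direction. Each direction is reserved for points whose first coordinates are close to one of $m$ prescribed patterns. This restriction is what will exclude $c_0$.

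Let $c_{00}$ be the space of finitely supported real sequences, $(e_k)$ its unit vectors and $P_k$ the restriction to the first $k$ coordinates. We write $\langle g,x\rangle:=\sum_kg(k)x(k)$ and $\supp g:=\{k:g(k)\ne0\}$. For sets of integers, $S<S'$ means $\max S<\min S'$.

Let $\Lambda_k:=2^{-k}\mathbb Z\cap[-1,1]$. A {\em word} of length $|w|=d\ge1$ is an $m$-tuple $w=(w^1,\dots,w^m)$ of elements of $\Lambda_1\times\dots\times\Lambda_d$, which we regard as vectors in $c_{00}$. There are finitely many words of each length. Infinite words form the compact metrizable space $\Omega:=(\prod_k\Lambda_k)^m$. For a finite or infinite word $\omega$ of length at least $d$ put $\omega|d:=(P_d\omega^1,\dots,P_d\omega^m)$, a word of length $d$, and say that $\omega$ {\em extends} $\omega|d$. A vector $x\in c_{00}$ {\em fits} a word $w$ if
$$
\|P_{|w|}x-\sigma w^i\|_{\ell_1}\le1\qquad\text{for some }i\le m\text{ and }\sigma\in\{-1,1\}.
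$$

Split $\N$ into infinite sets $\Gamma_w$, one for each finite word $w$. For $k\in\Gamma_w$ we call $w(k):=w$ the {\em label} of $k$. A set $S\subset\N$ is {\em $d$-coherent} if the labels of all its elements extend the same word of length $d$. Every subset of such a set is $d'$-coherent for $1\le d'\le d$.

For $x\in c_{00}$ define
$$
s_w(x):=\sup\Big(\sum_j\Big|\sum_{k\in I_j\cap\Gamma_w}x(k)\Big|^p\Big)^{1/p},\qquad \nu(x):=\max_ws_w(x),
$$
where the supremum is over finite families of disjoint intervals $I_j$. Thus $s_w(x)$ is the norm of the restriction of $x$ to $\Gamma_w$, taken in $\ell_1$ if $p=1$ and in the James space $J$ if $p=2$. Restricting $x$ to an interval does not increase $s_w(x)$.

As in Poulsen's construction \cite{Pou}, we add one dimension at a time. Put $A_0:=\{0\}$ and
\begin{align*}
C_k&:=\{0\}\cup\{b\in A_{k-1}:\ b\text{ fits }w(k)\text{ and }s_{w(k)}(b)\le1\},\\
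A_k&:=\conv\big(A_{k-1}\cup(C_k+e_k)\cup(C_k-e_k)\big).
\end{align*}
Let $A:=\bigcup_kA_k$ and $h(g):=\sup_{b\in A}|\langle g,b\rangle|$ for $g\in c_{00}$.

\begin{proposition}\label{basic}
The set $A$ is convex and symmetric, it contains every $e_k$, and $P_kA=A_k$. For $b\in A$ we have $\|b\|_\infty\le1$ and $\nu(b)\le2$. For $g\in c_{00}$ and every interval $I$,
\begin{equation}\label{hprop}
\|g\|_\infty\le h(g),\qquad h(P_kg)\le h(g),\qquad h(g1_I)\le2h(g).
\end{equation}
If $g\ne0$, then
\begin{equation}\label{hform}
h(g)=\sup\{|\langle g,b\rangle|+|g(k)|:\ k\in\supp g,\ b\in C_k\}.
\end{equation}
\end{proposition}

\begin{proof}
The assertions about $A$ follow by induction on $k$. Indeed, $A_{k-1}$ is supported on $\{1,\dots,k-1\}$, and $P_{k-1}A_k=A_{k-1}$ because $C_k\subset A_{k-1}$. Passing from $b\in C_k$ to $b\pm e_k$ changes only the seminorm $s_{w(k)}$, whose new value is at most $2$. These assertions imply \eqref{hprop}.

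Let $M$ be the right-hand side of \eqref{hform}. Since $C_k\pm e_k\subset A$, we have $M\le h(g)$. Suppose that $|\langle g,\cdot\rangle|\le M$ on $A_{k-1}$. The same bound holds on $C_k\pm e_k$, by the definition of $M$ if $g(k)\neq0$ and because $C_k\subset A_{k-1}$ if $g(k)=0$. So it holds on $A_k$, and by induction $h(g)\le M$.
\end{proof}

The next proposition is the main tool of the construction.

\begin{proposition}\label{alt}
Let $g_j\in c_{00}\setminus\{0\}$ satisfy $h(g_j)\le1$ and $\supp g_1<\supp g_2<\cdots$. Assume that $\supp g_j$ is $d_j$-coherent, where $d_j\to\infty$. Then there is a subsequence, again denoted by $(g_j)$, such that
\begin{itemize}
\item[(i)] $\bigcup_{n>j}\supp g_n$ is $(\max\supp g_j)$-coherent for every $j$,
\item[(ii)] the sums $G_l:=\sum_{j\le l}(-1)^jg_j$ satisfy $h(G_l)\le5$ for every $l$.
\end{itemize}
\end{proposition}

\begin{proof}
By compactness of $\Omega$ we may assume that there is $\omega\in\Omega$ such that, for each $d$, the labels of $\supp g_j$ extend $\omega|d$ for all large $j$. Write $k_j:=\max\supp g_j$. Passing to a subsequence we obtain
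\begin{equation}\label{labels}
w(k)\text{ extends }\omega|k_j\quad\text{whenever }k\in\supp g_n\text{ and }n>j .
\end{equation}
This gives (i), and it remains true for further subsequences.

Let $\mathcal I$ be the set of those $i\le m$ for which the condition
\begin{equation}\label{near}
\text{there is }b\in A\text{ with }\|P_d(b-\omega^i)\|_{\ell_1}\le1
\end{equation}
holds for every $d$. If \eqref{near} fails for some $d$, it fails for all larger $d$. After discarding finitely many $g_j$ we may therefore assume that it fails whenever $i\notin\mathcal I$ and $d\ge k_1$.

For $i\in\mathcal I$, condition \eqref{near} with $d=k_j$ gives $|\langle g_j,\omega^i\rangle|\le h(g_j)+\|g_j\|_\infty\le2$. Passing to a last subsequence, we find $\lambda_i\in[-2,2]$ with $|\langle g_j,\omega^i\rangle-\lambda_i|\le2^{-j}$ for all $j$ and all $i\in\mathcal I$. Since the signs alternate,
\begin{equation}\label{three}
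|\langle G_l,\omega^i\rangle|\le3\qquad(l\ge1,\ i\in\mathcal I).
\end{equation}
Also $\|G_l\|_\infty\le1$, because the supports are disjoint.

We estimate $h(G_l)$ by \eqref{hform}. Let $j\le l$, $k\in\supp g_j$ and $b\in C_k$. The vector $b$ is supported below $k$, so $\langle g_n,b\rangle=0$ for $n>j$. With $G_0:=0$ we get
$$
|\langle G_l,b\rangle|+|G_l(k)|\le|\langle G_{j-1},b\rangle|+|\langle g_j,b\rangle|+|g_j(k)|\le|\langle G_{j-1},b\rangle|+1 .
$$
If $j=1$ or $b=0$, the right-hand side equals $1$. Otherwise $b$ fits $w(k)$. By \eqref{labels}, $\|P_{k_{j-1}}(\sigma b-\omega^i)\|_{\ell_1}\le1$ for some $i$ and some sign $\sigma$. As $\sigma b\in A$ and $k_{j-1}\ge k_1$, we have $i\in\mathcal I$. Now $G_{j-1}$ is supported on $\{1,\dots,k_{j-1}\}$, so \eqref{three} gives $|\langle G_{j-1},b\rangle|\le3+1$. This proves (ii).
\end{proof}

\section{Two Banach spaces generated by the set $A$}

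For each value of $p$ we define seminorms $N_r$, $r\ge0$, on $c_{00}$ and combine them into a norm.

{\em The case $p=1$.} We use a hierarchy of finite sets, built in the manner of the Schreier families \cite{AA} but governed by labels. Let $\mathcal S_0$ consist of the finite subsets of the sets $\Gamma_w$. Let $\mathcal S_{r+1}$ consist of the empty set and all unions $S_1\cup\dots\cup S_l$ of nonempty sets $S_1<\dots<S_l$ from $\mathcal S_r$ such that
\begin{equation}\label{adm}
S_{j+1}\cup\dots\cup S_l\ \text{ is }(\max S_j)\text{-coherent for every }j<l .
\end{equation}
By induction, each $\mathcal S_r$ is closed under taking subsets. Put
$$
N_r(x):=\sup\{\langle g,x\rangle:\ \supp g\in\mathcal S_r,\ h(g)\le1\},\qquad \|x\|:=\sum_{r\ge0}2^{-r}N_r(x).
$$
Then $N_r\le1$ on $A$. If $g\in c_{00}$ is supported in one $\Gamma_w$ and $\|g\|_\infty\le1/2$, then $h(g)\le1$. Hence $\nu\le2N_0$.

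{\em The case $p=2$.} Here we use a variant of the interpolation method of Davis, Figiel, Johnson and Pe\l czy\'nski \cite{DFJP}. Let $\nu^*(g):=\sup\{\langle g,x\rangle:\nu(x)\le1\}$ and put
$$
N_r(x):=\sup\{\langle g,x\rangle:\ g\in c_{00},\ \nu^*(g)\le1,\ h(g)\le2^{1-r}\},\qquad\|x\|:=\Big(\sum_{r\ge0}N_r(x)^2\Big)^{1/2}.
$$
Then $N_r\le2^{1-r}$ on $A$. Since $h\le2\nu^*$, we also have $2^{-r}\nu\le N_r\le\nu$.

In both cases $\|\cdot\|$ is a norm on $c_{00}=\spn A$. We denote the completion by $X_m$. By the estimates above,
\begin{equation}\label{common}
A\text{ is bounded in }X_m\qquad\text{and}\qquad\nu(x)\le2\|x\| .
\end{equation}
By \eqref{hprop}, $N_r(P_kx)\le N_r(x)$, so $(e_k)$ is a monotone basis of $X_m$. By \eqref{common}, restriction to $\Gamma_w$ is a bounded operator from $X_m$ into $\ell_1$ or $J$, respectively, and the seminorms $s_w$ extend continuously to $X_m$.

\begin{theorem}\label{schur}
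For $p=1$ the space $X_m$ has the Schur property.
\end{theorem}

\begin{proof}
Otherwise there is a normalized weakly null block sequence $(x_j)$ of the basis. Let $I_j$ be the smallest interval containing $\supp x_j$.

Suppose first that $N_r(x_j)\to0$ for every $r$. After passing to a subsequence there are disjoint finite sets $R_j$ with $\sum_{r\in R_j}2^{-r}N_r(x_j)\ge3/4$. For finitely supported scalars $(t_j)$ we obtain
$$
\Big\|\sum_jt_jx_j\Big\|\ge\sum_j\sum_{r\in R_j}2^{-r}\Big(|t_j|N_r(x_j)-\sum_{i\ne j}|t_i|N_r(x_i)\Big)\ge\frac12\sum_j|t_j| .
$$
This is impossible for a weakly null sequence. So there is a least $r$ such that $N_r(x_j)$ does not tend to $0$. Passing to a subsequence, we find $c>0$ and $\tilde g_j\in c_{00}$ with
$$
h(\tilde g_j)\le1,\qquad\supp\tilde g_j\in\mathcal S_r,\qquad\langle\tilde g_j,x_j\rangle>3c .
$$
We claim that for all large $j$ there is $g_j$ such that
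\begin{equation}\label{claim}
h(g_j)\le1,\qquad\langle g_j,x_j\rangle\ge c,\qquad\supp g_j\subset I_j,\qquad\supp g_j\in\mathcal S_r,
\end{equation}
and $\supp g_j$ is $d_j$-coherent with $d_j\to\infty$.

Let $r=0$. Then $\supp\tilde g_j\subset\Gamma_{w_j}$ for some word $w_j$, and $s_{w_j}(x_j)>3c$ because $\|\tilde g_j\|_\infty\le1$. For each fixed $w$, the Schur property of $\ell_1$ gives $s_w(x_j)\to0$. There are finitely many words of each length, so $|w_j|\to\infty$. By \eqref{hprop} we can take $g_j:=\frac12\tilde g_j1_{I_j}$ and $d_j:=|w_j|$.

Let $r\ge1$. The nonempty set $S:=I_j\cap\supp\tilde g_j$ belongs to $\mathcal S_r$. Write it as $S_1\cup\dots\cup S_l$, where $S_1<\dots<S_l$ belong to $\mathcal S_{r-1}$ and satisfy \eqref{adm}. Both $\tilde g_j1_{S_1}$ and $\tilde g_j1_{S\setminus S_1}$ are restrictions of $\tilde g_j$ to intervals, so $h\le2$ on each of them. By the minimality of $r$, for large $j$ we have
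$$
|\langle\tilde g_j1_{S_1},x_j\rangle|\le2N_{r-1}(x_j)<c .
$$
Therefore $g_j:=\frac12\tilde g_j1_{S\setminus S_1}$ satisfies \eqref{claim}. Its support is $(\max S_1)$-coherent, and $\max S_1\ge\min I_j\to\infty$. The claim is proved.

Pass to the subsequence given by Proposition \ref{alt}. By (i), $\supp G_l\in\mathcal S_{r+1}$. By (ii),
$$
|\langle G_l,x\rangle|\le5N_{r+1}(x)\le5\cdot2^{r+1}\|x\|\qquad(x\in c_{00}).
$$
Hence $G(x):=\lim_l\langle G_l,x\rangle$ extends to a bounded functional on $X_m$. It satisfies $|G(x_j)|=\langle g_j,x_j\rangle\ge c$ for every $j$, although $(x_j)$ is weakly null. This is a contradiction.
\end{proof}

\begin{theorem}\label{asplund}
For $p=2$ the space $X_m$ has a separable dual and contains no copy of $c_0$.
\end{theorem}

\begin{proof}
The completion of $(c_{00},N_r)$ is isomorphic to $c_0(J)$, which has a separable dual. The space $X_m$ embeds isometrically into the $\ell_2$-sum of these completions, so $X_m^*$ is separable.

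Suppose that $X_m$ contains $c_0$. Then some normalized block sequence $(x_j)$ is equivalent to the unit vector basis of $c_0$. Let $I_j$ be the smallest interval containing $\supp x_j$. If $\nu(x_j)\to0$ along a subsequence, then a further subsequence is a small perturbation of a disjointly supported sequence in the $\ell_2$-sum. It is then equivalent to the basis of $\ell_2$, which is impossible. So there are $c>0$ and words $w_j$ with $s_{w_j}(x_j)\ge2c$.

The space $J$ contains no copy of $c_0$. By the Bessaga--Pe\l czy\'nski theorem, $s_w(x_j)\to0$ for each $w$, and so $|w_j|\to\infty$. By the Hahn--Banach theorem and restriction to $I_j$, there are $g_j$ supported in $I_j\cap\Gamma_{w_j}$ with $\nu^*(g_j)\le1/2$ and $\langle g_j,x_j\rangle\ge c$. In particular $h(g_j)\le1$, and $\supp g_j$ is $|w_j|$-coherent.

Pass to the subsequence given by Proposition \ref{alt}. Then $\nu^*(G_l/l)\le1$ and $h(G_l/l)\le5/l$. Consequently
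$$
N_r\Big(\sum_{j\le l}(-1)^jx_j\Big)\ge\frac1l\sum_{j\le l}\langle g_j,x_j\rangle\ge c\qquad\text{whenever }2^{r-1}\le l/5 .
$$
Thus $\|\sum_{j\le l}(-1)^jx_j\|\to\infty$, contrary to the choice of $(x_j)$.
\end{proof}

\section{Norms with property (Z)}

Let $B_{X_m}$ be the closed unit ball of $X_m$ and put
$$
D_m:=\overline{A+\tfrac14B_{X_m}} .
$$
By \eqref{common}, $D_m$ is the unit ball of an equivalent norm $|\cdot|_m$ on $X_m$.

\begin{proposition}\label{flat}
Let $\ell_1,\dots,\ell_m\in\NA(|\cdot|_m)$. There are infinitely many words $w$ such that
$$
\lim_{k\to\infty,\ k\in\Gamma_w}\ell_i(e_k)=0\qquad\text{for all }i\le m .
$$
\end{proposition}

\begin{proof}
Let $\ell_i$ attain its maximum over $D_m$ at $x_i$. Choose $b_{i,n}\in A$ and $u_{i,n}\in\frac14B_{X_m}$ with $b_{i,n}+u_{i,n}\to x_i$ as $n\to\infty$. Since $\|b_{i,n}\|_\infty\le1$, there is $\omega_n\in\Omega$ with $|\omega_n^i(k)-b_{i,n}(k)|\le2^{-k}$ for all $i$ and $k$. We may assume that $\omega_n\to\omega$ in $\Omega$.

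For $x\in c_{00}$ only finitely many of the numbers $s_w(x)$ are nonzero. By density and \eqref{common} there is $d_0$ such that $s_w(x_i)<1/2$ whenever $|w|\ge d_0$ and $i\le m$. Fix $d\ge d_0$ and let $w:=\omega|d$. For all large $n$ we have $\omega_n|d=w$, so each $b_{i,n}$ fits $w$. For all large $n$ we also have
$$
s_w(b_{i,n})\le s_w(b_{i,n}+u_{i,n})+2\|u_{i,n}\|\le1 .
$$
Fix such an $n$. Then $b_{i,n}\in C_k$ for all sufficiently large $k\in\Gamma_w$, and hence $b_{i,n}+u_{i,n}\pm e_k\in D_m$. It follows that
$$
\limsup_{k\to\infty,\ k\in\Gamma_w}|\ell_i(e_k)|\le\ell_i(x_i)-\ell_i(b_{i,n}+u_{i,n}).
$$
Letting $n\to\infty$ proves the assertion for every $w=\omega|d$ with $d\ge d_0$.
\end{proof}

We now let $m$ vary. For $p\in\{1,2\}$ let $E_p$ be the $\ell_p$-sum of the spaces $(X_m,|\cdot|_m)$, $m\in\N$, constructed with this value of $p$. The Schur property passes to $\ell_1$-sums. Separability of the dual and the absence of $c_0$ pass to countable $\ell_2$-sums. By Theorems \ref{schur} and \ref{asplund}, $E_1$ is a separable Schur space, while $E_2$ has a separable dual and contains no copy of $c_0$.

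\begin{theorem}\label{Z}
Each of the spaces $E_1$, $E_2$ has an equivalent norm with property (Z). The functionals $v_n$ can be chosen to vanish on a countable subset of $E_p^*$ which separates the points of $E_p$.
\end{theorem}

\begin{proof}
The set
$$
D:=\Big\{x=(x_m)\in E_p:\ \sum_m\big(\max\{|x_m|_m-2^{-m},0\}\big)^p\le1\Big\}
$$
is closed, convex and symmetric, and $B_{E_p}\subset D\subset2B_{E_p}$. Let $\|\cdot\|$ be the norm with unit ball $D$. Suppose that $\ell$ attains its maximum over $D$ at $x$, and put $t_m:=\max\{|x_m|_m,2^{-m}\}>0$. Replacing $x_m$ by any element of $t_mD_m$ keeps $x$ in $D$. So the restriction of $\ell$ to $X_m$ attains its maximum over $t_mD_m$ at $x_m$. Thus $\ell|_{X_m}\in\NA(|\cdot|_m)$ for every $m$.

For each $m$ and each word $w$ used in the construction of $X_m$, let $q_{m,w}\in E_p^*$ be the continuous extension of $x\mapsto\sum_{k\in\Gamma_w}x_m(k)$. It exists because the absolute value of this sum is at most $s_w(x_m)$. Let $v_{m,w}\in E_p^{**}$ be a weak$^*$ cluster point of the bounded sequence $(e_k)_{k\in\Gamma_w}$ in the summand $X_m$. These two countable families are biorthogonal, and each $v_{m,w}$ vanishes on all coordinate functionals $x\mapsto x_{m'}(k)$.

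Every $\ell\in\spn\NA(\|\cdot\|)$ can be written as $\ell_1+\dots+\ell_m$ with $\ell_i\in\NA(\|\cdot\|)$, for some $m$. Apply Proposition \ref{flat} to the restrictions of $\ell_1,\dots,\ell_m$ to $X_m$, with this same $m$. We obtain $v_{m,w}(\ell)=0$ for infinitely many $w$.
\end{proof}

\section{Main results}

We begin with the existence of antiproximinal norms in spaces without $c_0$.

\begin{theorem}\label{main1}
There exist a separable Banach space $E_1$ with the Schur property, and a Banach space $E_2$ with a separable dual and no copy of $c_0$, both infinite-dimensional, with the following property. Each of them has equivalent norms $\|\cdot\|$ and $\|\cdot\|'$ such that
$$
\spn\NA(\|\cdot\|)\cap\spn\NA(\|\cdot\|')=\{0\}.
$$
The second norm can be taken arbitrarily close to the first. Its closed unit ball $B'$ is antiproximinal: no point outside $B'$ has a $\|\cdot\|$-nearest point in $B'$.
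\end{theorem}

\begin{proof}
The norms are given by Theorem \ref{Z} and Proposition \ref{second}. Suppose that $y\in B'$ is nearest to $x\notin B'$. Separate $B'$ from the open $\|\cdot\|$-ball with centre $x$ and radius $\|x-y\|$. This gives a nonzero functional which attains its maximum over $B'$ at $y$ and attains its $\|\cdot\|$-norm at $(x-y)/\|x-y\|$, a contradiction.
\end{proof}

In these spaces Theorem \ref{source} has no counterpart with finitely many subgradients.

\begin{theorem}\label{main2}
Let $X$ be $E_1$ or $E_2$ and let $Y$ be a real vector space. There is an admissible $a:X\times Y\to\R$ such that \eqref{mm} holds, the supremum on its left-hand side is attained, and no finite subset of $\bigcup_{y\in Y}\partial_{\Phi_{lsc}}a(\cdot,y)(X)$ has the intersection property at any level. The same is true with $\Phi_{conv}$ in place of $\Phi_{lsc}$.
\end{theorem}

\begin{proof}
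By Theorem \ref{Z} we can take $a(x,y):=f(x)$, with $f$ from Proposition \ref{finite}. The last assertion follows from $\Phi_{conv}\subset\Phi_{lsc}$.
\end{proof}

For subgradients taken over compact sets we obtain a complete description.

\begin{theorem}\label{main3}
For a Banach space $X$ the following conditions are equivalent:
\begin{itemize}
\item[(i)] $X$ contains no copy of $c_0$;
\item[(ii)] for every real vector space $Y$ and every admissible $a:X\times Y\to\R$, the equality \eqref{mm} holds if and only if for each real $\alpha<\inf_x\sup_ya(x,y)$ there are $y\in Y$ and a compact set $K\subset X$ such that $\partial_{\Phi_{conv}}a(\cdot,y)(K)$ has the intersection property at the level $\alpha$.
\end{itemize}
\end{theorem}

\begin{proof}
$(i)\Rightarrow(ii)$. If a family of minorants of $a(\cdot,y)$ has the intersection property at the level $\alpha$, then $a(\cdot,y)\ge\alpha$. So the stated condition implies \eqref{mm}. Conversely, assume \eqref{mm} and let $\alpha<\inf_x\sup_ya(x,y)$. Choose $y_0$ with $\inf_xa(x,y_0)>\alpha$. The coercive continuous convex function $a(\cdot,\tilde y)$ is bounded below. For $y:=(1-t)y_0+t\tilde y$ with $0<t<1$, concavity gives
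$$
a(\cdot,y)\ge(1-t)a(\cdot,y_0)+t\,a(\cdot,\tilde y).
$$
Hence $a(\cdot,y)$ is coercive, and its infimum exceeds $\alpha$ when $t$ is small. Theorem \ref{compact} provides $K$.

$(ii)\Rightarrow(i)$. If $X$ contains $c_0$, then $a(x,y):=f(x)$, with $f$ from Proposition \ref{c0}, violates (ii).
\end{proof}

By Theorem \ref{main2}, ``compact'' cannot be replaced by ``finite'' in Theorem \ref{main3}.

Our last application concerns {\em Read norms}, that is, norms whose set of norm-attaining functionals contains no two-dimensional subspace. For such a norm no closed subspace of finite codimension greater than one is proximinal. The first Read norm was constructed on $c_0$ \cite{Read,Rm}, and in \cite{KLMW} such norms were obtained on all separable spaces containing $c_0$.

\begin{corollary}
The spaces $E_1$ and $E_2$ have equivalent Read norms. In particular, a space with the Schur property can carry a Read norm.
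\end{corollary}

\begin{proof}
By \cite[Theorem 3.1]{KLMW}, a space $(X,\|\cdot\|)$ has an equivalent Read norm if there is a bounded injective operator $R:\ell_1\to X^*$ whose range is weak$^*$ dense and meets $\spn\NA(\|\cdot\|)$ only at $0$. Take the norm and the system $(q_n,v_n)$ from Theorem \ref{Z}, with $\|q_n\|=1$. Let $(\chi_j)$ be a sequence of norm-one functionals which separates points, is annihilated by every $v_n$, and repeats each of its terms infinitely often. Define
$$
Rt:=\sum_{j\ge1}t_j\Big(\chi_j+\sum_{n\ge1}2^{-n}2^{-nj}q_n\Big)\qquad(t\in\ell_1).
$$
Then $v_n(Rt)=2^{-n}\sum_jt_j2^{-nj}$. If $Rt\in\spn\NA(\|\cdot\|)$, the zeros of the power series $\sum_jt_js^j$ accumulate at $0$, so $t=0$. This also shows that $R$ is injective. Finally, $\|Re_j-\chi_j\|\le2^{-j}$. Hence the norm closure of the range contains every $\chi_j$, and the range is weak$^*$ dense.
\end{proof}

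\begin{remark}
We do not characterize the spaces which carry an antiproximinal pair of norms. Theorem \ref{main1} shows that the convex point of continuity property in Theorem \ref{bjm} cannot be replaced by the Schur property, by weak sequential completeness, or by the absence of both $c_0$ and $\ell_1$.
\end{remark}

\end{document}
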